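# When Is a Grace Period Enough? Individual Fairness on Comparison Networks in Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Two friends ask a seller for the same product, one in March and one in June, and only one of them gets it. They will compare outcomes, although thousands of customers arrived between them. Jaillet, Podimata and Zhou (2024) showed that individual fairness costs little revenue when comparisons are confined to customers who arrive close together. We ask what it costs when comparisons follow an arbitrary metric $d$, such as distance in a friendship graph. Two customers $u,v$ of the same type may receive different accept/reject decisions with probability at most $\alpha\, d(u,v)$.

**Methodology/results:** Against an oblivious adversary, the cost is governed by the *exposure* $\mathrm{Ex}(R)$, the largest number of future customers that ever lie at distance less than $R$ from past ones. With $n$ types, fares at most $1$ and any $\varepsilon\in(0,1)$, every online algorithm can be made fair at an additive loss of $28n\,\mathrm{Ex}((1+\varepsilon)/\alpha)/\varepsilon$. On every network, some instance forces a loss of $\varepsilon^2\,\mathrm{Ex}((1-\varepsilon)/(2\alpha))/16$. On networks that repeat over many seasons, we obtain a lower bound at radius $(1-\varepsilon)/\alpha$, so the radius $1/\alpha$ is sharp. For i.i.d. arrivals with known rates, every known network has a threshold $\alpha^*$. Above it, every instance admits regret independent of the horizon, with fairness outside a set of arrival sequences of any prescribed probability $\delta>0$. Below it, some instance forces linear regret.

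**Managerial implications:** Whether fairness is cheap depends on who compares with whom. A seller without a forecast must hold inventory for the acquaintances of customers already served. A seller with a forecast needs a network that can be divided without separating many friends. On strong expanders, no algorithm with sublinear regret is appreciably fairer than independent coin flips, provided the fluid optimum is unique.

## 1. Introduction

In quantity-based revenue management (RM), a seller with limited inventory accepts or rejects customers as they arrive. Good algorithms often accept some customers of a type and reject others. Jaillet, Podimata and Zhou (2024), henceforth JPZ, observed that a customer is aggrieved by a *realized* difference in treatment, even if everyone faced the same odds. They bounded the probability of such differences with a *grace period*, which randomizes the moment at which a type is opened or closed. They embedded it in six classical algorithms, in five cases at no asymptotic cost.

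The question that motivates JPZ concerns a friend who got a better deal, and their survey concerns posts and reviews. Their model measures the closeness of two customers by arrival order alone, so its customers sit on a line. Actual comparisons also follow households, neighborhoods and social ties. This leaves open whether cheap fairness is a property of RM or a property of the line.

We answer this question for every comparison network. Under adversarial arrivals, what matters is how the network meets the arrival order. Under i.i.d. arrivals with known rates, the order is irrelevant, and what matters is how well the network can be split.

### 1.1 Main Contributions

**A Grace Period for Every Network.** On a general network a customer has no unique predecessor to copy. A natural substitute is to partition the network into random clusters and treat each cluster alike. For general metrics on $T$ points, however, separation probability $\alpha d(u,v)$ can require clusters of diameter $\Omega(\log T/\alpha)$ (Bartal 1996). Section 4 gives a construction that looks only to distance $(1+\varepsilon)/\alpha$. It needs a bound on the exposure and the distances between customers who have already arrived.

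**Exposure Determines the Adversarial Price of Fairness.** Section 6 applies this construction to an arbitrary online algorithm and proves lower bounds in terms of the same quantity. The upper and lower radii agree up to a factor of about two on every network, and up to $1\pm\varepsilon$ on repeated networks. Consider friendship graphs of bounded degree, with $n$ and $\alpha<1/4$ fixed. There the price is proportional to the peak number of future customers with a friend in the past. Under the best arrival order, this number is the pathwidth of the graph.

**Bounded or Linear Regret under Stochastic Arrivals.** Section 5 defines the *splitting number* $\alpha^*$ of a network. With known i.i.d. demand, fairness level $\alpha^*+\varepsilon$ is attainable with probability $1-\delta$ at regret $O(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$. The bound is uniform in the horizon, the capacities and the network, and needs no nondegeneracy. At level $\alpha^*-\varepsilon$, some instance has regret at least $\varepsilon^2T/4$. On strong expanders, the probabilistic assignment algorithm that JPZ identify as unfair turns out to be nearly the fairest one with sublinear regret.

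Table 1 illustrates the results. Appendix A discusses related work.

**Table 1.** Four networks on $T$ customers, for fixed $n$ and $\alpha<1/4$.

| Network | Adversarial price of fairness | Threshold $\alpha^*$ |
|---|---|---|
| Line, in arrival order | $\Theta(1)$ | at most $2/T$ |
| Square grid, arriving row by row | $\Theta(\sqrt T)$ | $O(T^{-1/3})$ |
| Couples arriving $T/2$ periods apart | $\Theta(T)$ | at most $4/T$ |
| Bounded-degree expander, any order | $\Theta(T)$ | $\Omega(1)$ |

## 2. Revenue Management Model and Preliminaries

There are $L$ resources with capacities $\mathbf m\in\mathbb R_+^L$, and $n$ customer types. Accepting a type $i$ customer earns $r_i\in[0,1]$ and consumes $\mathbf A_i\in\mathbb R_+^L\setminus\{\mathbf 0\}$. Let $\bar a$ and $\underline a$ be the largest and smallest positive entries of these vectors.

The horizon consists of slots $[T]=\{1,\dots,T\}$. Slot $t$ holds a customer of type $\theta_t\in[n]$ or is empty ($\theta_t=0$). An online algorithm sees $\theta_t$ and irrevocably chooses $X_t\in\{0,1\}$, where $1$ means acceptance. It must respect the capacities on every run. We write $\mathrm{Rev}(\mathcal A,\theta)$ for the expected revenue of algorithm $\mathcal A$ on the sequence $\theta$.

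Under *adversarial* arrivals, $\theta$ is arbitrary and is fixed before the algorithm's coins are tossed. Under *stochastic* arrivals, the $\theta_t$ are i.i.d. with known probabilities $\lambda_i=\mathbb P[\theta_t=i]>0$. Let $\mathbf N(t)$ count the arrivals of each type in the first $t$ slots, and let

$$\mathrm{LP}(\mathbf b,\mathbf w)=\max\Big\{\textstyle\sum_i r_ix_i:\ \sum_i\mathbf A_ix_i\le \mathbf b,\ \mathbf 0\le \mathbf x\le \mathbf w\Big\}.$$

The *regret* of an algorithm is $\mathbb E[\mathrm{LP}(\mathbf m,\mathbf N(T))]$ minus its expected revenue.

## 3. Definition of Individual Fairness on a Network

A *comparison network* is a metric $d$ on $[T]$ with $d(u,v)\in[1,\infty]$ for $u\ne v$. A friendship graph defines one through its shortest-path distance. Pairs at infinite distance are unconstrained.

**Definition 1 (Individual fairness).** Let $\alpha>0$. An algorithm is *$\alpha$-fair on $\theta$* if
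$$\mathbb P[X_u\ne X_v]\le\alpha\, d(u,v)\qquad\text{whenever }\theta_u=\theta_v\ne0,$$
where the probability is over the algorithm's coins. It is *$\alpha$-fair* if this holds on every sequence. Under stochastic arrivals, it is *$(\alpha,\delta)$-fair* if this holds on a set of sequences of probability at least $1-\delta$.

The formal definition in JPZ conditions on the outcome of one of the two customers. We use the unconditional probability, which is the form of their probabilistic fairness axiom, and treat the conditional form in Section 7.

**Definition 2 (Exposure).** Let $d(v,[t])=\min_{u\le t}d(u,v)$, with $d(v,[0])=\infty$. The *exposure* at radius $R$ is
$$\mathrm{Ex}(R)=\max_{t}\ \big|\{v>t:\ d(v,[t])<R\}\big|.$$

On the line $d(u,v)=|u-v|$ we have $\mathrm{Ex}(R)<R$. If slots $t$ and $t+T/2$ form a couple for each $t\le T/2$, then $\mathrm{Ex}(2)=T/2$. In the second network, a grace period that closes a type near the middle of the horizon separates almost every couple.

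## 4. The Grace Period on a Network

This section concerns a single type, whose customers we number $1,2,\dots$ in order of arrival. The stream, its metric, and a sequence of target decisions $y_t\in\{0,1\}$ are fixed in advance and revealed online. We assume $\mathrm{Ex}(R)\le B$ for a known integer $B\ge1$. Our goal is to make fair decisions whose count $X(t)=\sum_{v\le t}X_v$ stays just below $Y(t)=\sum_{v\le t}y_v$.

For the analysis, we pad the stream with infinitely many customers who have $y_t=0$ and are at infinite distance from everyone. Intervals are sets of integers.

### 4.1 Grace Sets

Let $\varphi_v(s)=\min\{R,d(v,[s])\}$. This function is nonincreasing in $s$, equals $R$ at $s=0$, and vanishes for $s\ge v$. Also, $|\varphi_u(s)-\varphi_v(s)|\le d(u,v)$. The *pivot* of customer $v$ is
$$\pi_v=\min\{s:\varphi_v(s)<R/2\}\le v.$$

**Definition 3 (Grace set).** For an interval $I=(s,e]$, where $e=\infty$ is allowed, the *depth* of $v$ is
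$$h_I(v)=\big(\min\{\varphi_v(s)-R/2,\ R/2-\varphi_v(e)\}\big)^+\in[0,R/2].$$
Given a radius $\rho\in[0,R/2)$, the *grace set* of $I$ is $G_I=\{v:h_I(v)>\rho\}$.

A grace set is a time interval bent to follow the network. It omits some members of $I$ who were already close to the past when $I$ began. It includes some later customers who became close to the past during $I$.

**Lemma 1.** *Consider disjoint intervals with arbitrary radii in $[0,R/2)$.*

*(i) If $h_I(v)>0$, then $\pi_v\in I$. Hence the grace sets are disjoint, and $G_I$ contains nobody who arrives before $I$.*

*(ii) For $I=(s,e]$ we have $|I\setminus G_I|\le B$. If $s=0$, then $I\subseteq G_I$.*

*(iii) For each $t$, at most $B$ customers after $t$ belong to the grace sets of intervals that end by $t$.*

*(iv) For all $u,v$, we have $\sum_I|h_I(u)-h_I(v)|\le d(u,v)$.*

*Proof.* (i) Positive depth means $\varphi_v(s)>R/2>\varphi_v(e)$.

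(ii) A customer $v\in I$ with $\varphi_v(s)=R$ has depth $R/2$. At most $B$ customers after $s$ have $\varphi_v(s)<R$, and none do if $s=0$.

(iii) Each such customer has $\varphi_v(t)<R/2$.

(iv) Each term is at most $d(u,v)$. By (i), two terms can be nonzero only if $h_I(u)>0$ and $h_J(v)>0$ for distinct intervals $I,J$, and then the sum is $h_I(u)+h_J(v)$. By symmetry, assume that $I$ precedes $J$, and let $e$ be the end of $I$. Then
$$h_I(u)+h_J(v)\le \big(R/2-\varphi_u(e)\big)+\big(\varphi_v(e)-R/2\big)\le d(u,v).\qquad\blacksquare$$

### 4.2 Following a Target with Grace Sets

A grace set has nearly the size of its interval, but the errors accumulate over many intervals. We must correct them without making an interval depend on its own radius. Step 3 below does this. The random default in Step 2 roughly halves the probability of disagreement, which yields the sharp radius.

**Algorithm 1 (Network Grace Period).** The inputs are $\alpha$, $\varepsilon\in(0,1]$ and $B$. Set $R=(1+\varepsilon)/\alpha$ and $\ell=\lceil 9B/\varepsilon\rceil$.

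1. *Plan.* Draw $U$ uniformly from $[\ell]$. The *checkpoints* $U,U+\ell,U+2\ell,\dots$ cut the stream into blocks, each of which is *open* or *closed*. Let $Q(t)$ count the customers up to $t$ in open blocks. The first block is closed. The block after checkpoint $w$ is open if and only if $Y(w)-Q(w)\ge \ell+4B$. A *run* is a maximal union of consecutive blocks with the same status.
2. *Default.* Toss one fair coin to choose a default decision. If it is rejection, call the open runs *contrary*. If it is acceptance, call the closed runs *contrary*. List the contrary runs as $(s_1,e_1],(s_2,e_2],\dots$.
3. *Correction.* Let $K(t)$ count the customers up to $t$ in contrary runs. Let $Z(t)$ count those up to $t$ who received the non-default decision. Set
$$I_j=(s_j+a_j,\ e_j+B],\qquad a_j=\begin{cases}B+Z(s_j)-K(s_j)&\text{if }s_j>0,\\0&\text{if }s_j=0.\end{cases}$$
Give $I_j$ an independent radius $\rho_j$, uniform on $[0,R/2)$.
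4. *Decision.* Customer $v$ receives the non-default decision if and only if $v\in G_{I_j}$ for some $j$.

The algorithm is online. When $v$ arrives, only runs with $s_j<v$ matter, and their shifts $a_j$ are known. For each of them, either $e_j$ is already known, or $e_j\ge v$ and hence $\varphi_v(e_j+B)=0$.

**Theorem 1.** *If $\mathrm{Ex}((1+\varepsilon)/\alpha)\le B$, then Algorithm 1 satisfies:*

*(i) $Y(t)-28B/\varepsilon\le X(t)\le Y(t)$ for every $t$ and every outcome of its coins;*

*(ii) $\mathbb P[X_u\ne X_v]\le\alpha\, d(u,v)$ for all $u,v$.*

*Proof. Part 1: the count.* The difference $Y-Q$ does not decrease during a closed block and does not increase during an open one. It changes by at most $\ell$ within a block. The opening rule therefore gives $Y(t)-Q(t)\le2\ell+4B$ for all $t$. It also gives $Y(t)-Q(t)\ge4B$ from the first open block onward.

We next show, by induction over the contrary runs, that
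$$-B\le Z(s_j)-K(s_j)\le 2B\ \text{ for all }j,\qquad |Z(t)-K(t)|\le 4B\ \text{ for all }t.\tag{1}$$
Both counts are zero up to $s_1$. Suppose the first bound holds for runs $1,\dots,j$, so that $a_1,\dots,a_j\in[0,3B]$. Every run except the initial closed one has length at least $\ell\ge9B$. Hence $I_1,\dots,I_j$ are disjoint, and each ends before the next contrary run begins.

Let $\eta=Z(s_j)-K(s_j)$ and $t\in(s_j,s_{j+1}]$, where $s_{j+1}=\infty$ if there is no further contrary run. Write $Z(t)-K(t)=\eta+\zeta+\xi$, with
$$\zeta=|I_j\cap[t]|-\big(K(t)-K(s_j)\big),\qquad \xi=Z(t)-Z(s_j)-|I_j\cap[t]|.$$
By Lemma 1, $G_{I_j}$ omits at most $B$ members of $I_j$ and adds at most $B$ later customers. All earlier grace sets together add at most $B$ customers after $s_j$. Thus $-B\le\xi\le2B$.

Comparing $I_j$ with $(s_j,e_j]$ gives $-a_j\le\zeta\le\max\{0,B-a_j\}$, and $\zeta=B-a_j$ at $t=s_{j+1}$. If $s_j>0$, then $a_j=B+\eta$. So $\eta+\zeta\in[-B,2B]$, and $\eta+\zeta=0$ at $t=s_{j+1}$. If $s_j=0$, then $\eta=0$ and both $\zeta$ and $\xi$ lie in $[0,B]$. In both cases (1) follows.

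The pair $(X(t),Q(t))$ equals $(Z(t),K(t))$ or $(t-Z(t),t-K(t))$, depending on the default. So $|X(t)-Q(t)|\le4B$. Nobody is accepted before the first open block: under default rejection no grace set has begun, and under default acceptance Lemma 1(ii) applies with $s=0$. From the first open block onward, $X(t)\le Q(t)+4B\le Y(t)$. Finally,
$$Y(t)-X(t)\le 2\ell+8B\le 18B/\varepsilon+2+8B\le 28B/\varepsilon.$$

*Part 2: fairness.* Fix $u,v$ with $D=d(u,v)<\infty$ and $\pi_u\le\pi_v$. The pivots are not random. Let
$$H=\sum_j|h_{I_j}(u)-h_{I_j}(v)|,$$
so that $H\le D$ by Lemma 1(iv). If $X_u\ne X_v$, then some $\rho_j$ lies between $h_{I_j}(u)$ and $h_{I_j}(v)$. The interval $I_j$ is determined by $U$, the default and $\rho_1,\dots,\rho_{j-1}$, so it is independent of $\rho_j$. Therefore
$$\mathbb P[X_u\ne X_v]\le \frac2R\,\mathbb E[H].\tag{2}$$

Call an index *marginal* if it lies in $(w,w+3B]$ for some checkpoint $w$. Each index is marginal with probability at most $3B/\ell$. A non-marginal index belongs to $I_j$ if and only if it belongs to $(s_j,e_j]$. Define
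$$M=\sum_{\substack{\pi_u<t<\pi_v\\ t\text{ marginal}}}\big(\varphi_u(t-1)-\varphi_u(t)\big).$$
The terms are nonnegative. If $\pi_u<\pi_v$, their sum over all $t\in(\pi_u,\pi_v)$ is
$$\varphi_u(\pi_u)-\varphi_u(\pi_v-1)\le R/2-\big(\varphi_v(\pi_v-1)-D\big)\le D.$$
Hence $\mathbb E[M]\le3BD/\ell$.

Condition on a value of $U$ for which neither pivot is marginal. This fixes all runs, and each run is contrary with probability $1/2$. If the two pivots lie in the same run, then $H=0$ unless that run is contrary. So $\mathbb E[H\mid U]\le D/2$.

Otherwise, let $w$ be the end of the run containing $\pi_u$. Then $\pi_u\le w$ and $w+3B<\pi_v$. The sum $\sum_jh_{I_j}(u)$ vanishes unless the run of $\pi_u$ is contrary, in which case it is at most $R/2-\varphi_u(w+B)$. The sum $\sum_jh_{I_j}(v)$ vanishes unless the run of $\pi_v$ is contrary, in which case it is at most $\varphi_v(w)-R/2$. Consequently,
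$$\mathbb E[H\mid U]\le\frac{\varphi_v(w)-\varphi_u(w+B)}2\le\frac{D+\varphi_u(w)-\varphi_u(w+B)}2\le\frac{D+M}2.$$

Some pivot is marginal with probability at most $6B/\ell$, and on that event we use $H\le D$. Altogether,
$$\mathbb E[H]\le\frac D2+\frac{\mathbb E[M]}2+\frac D2\cdot\frac{6B}\ell\le\frac D2\Big(1+\frac{9B}\ell\Big)\le\frac{(1+\varepsilon)D}2.$$
By (2), $\mathbb P[X_u\ne X_v]\le(1+\varepsilon)D/R=\alpha D$. $\blacksquare$

## 5. Individually Fair RM under Stochastic Arrivals

A seller who knows the demand rates and the network can do well even when the exposure is large. It can decide in advance which part of the network to serve.

**Definition 4 (Splitting number).** For $0\le k\le T$, let $\alpha_k$ be the least $a\ge0$ for which some random $k$-element set $S\subseteq[T]$ satisfies
$$\mathbb P\big[|S\cap\{u,v\}|=1\big]\le a\,d(u,v)\qquad\text{for all }u\ne v.$$
The *splitting number* of the network is $\alpha^*=\max_k\alpha_k$.

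This number does not depend on the arrival order. The next proposition, proved in Appendix B, bounds it.

**Proposition 1.** *(i) Suppose a random partition of $[T]$ into parts of size at most $s$ separates each pair with probability at most $\beta\, d(u,v)$. Then $\alpha^*\le\beta+2s/T$.*

*(ii) For a $\Delta$-regular graph whose second-largest adjacency eigenvalue is at most $\mu\Delta$, we have $\alpha^*\ge(1-\mu)(1-T^{-2})/2$.*

### 5.1 The Threshold between Bounded and Linear Regret

A set chosen in advance cannot react to demand fluctuations. We therefore exempt a small random fraction of the slots and use them to steer.

Let $\mathbf x(\mathbf b,\mathbf w)$ be the lexicographically largest optimal solution of $\mathrm{LP}(\mathbf b,\mathbf w)$. The algorithm uses a safety level $\sigma=O(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$, which is specified in Appendix B.

**Algorithm 2 (Split and Steer).**

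1. Set $\mathbf b=(\mathbf m-n\bar a\sigma\mathbf 1)^+$. Always reject the types that use a resource $j$ with $m_j<n\bar a\sigma$. Mark each slot *flexible* independently with probability $\gamma=\varepsilon/4$. Run Steps 2 and 3 separately for each remaining type $i$.
2. Define the forecast $z_t=x_i(\mathbf b,\mathbf N(t)+(T-t)\boldsymbol\lambda)$. Let $k$ be an integer in $\{0,\dots,T\}$ nearest to $(z_0/\lambda_i-\gamma T/2)/(1-\gamma)$. Draw a $k$-element set $S$ from a distribution attaining $\alpha_k$.
3. Let $P_t$ count the type $i$ acceptances proposed in the first $t$ slots, and let
$$W_t=z_t-P_t-\lambda_i\big[(1-\gamma)\,|S\cap(t,T]|+\gamma(T-t)/2\big].$$
Propose to accept a type $i$ customer in slot $t$ if the slot is inflexible and $t\in S$, or if it is flexible and $W_{t-1}\ge0$.
4. Carry out each proposal if capacity allows. Reject everyone else.

**Theorem 2.** *(i) There is a constant $C$, depending only on $(\mathbf r,\mathbf A,\boldsymbol\lambda)$, with the following property. For every horizon, capacity vector and known network, and all $\varepsilon,\delta\in(0,1/2]$, Algorithm 2 is $(\alpha^*+\varepsilon,\delta)$-fair and has regret at most $C\varepsilon^{-1}\ln(1/(\varepsilon\delta))$.*

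*(ii) Consider one type with unit fare and unit demand that arrives in every slot. For every network there is a capacity at which every $(\alpha,\delta)$-fair algorithm with $\alpha<\alpha^*$ and $\delta<1$ has regret at least $(\alpha^*-\alpha)\alpha^*T/4$.*

*Proof sketch.* The quantity $W_t$ is the projected shortfall from the hindsight solution. Over the last $\tau$ slots, the flexible customers can correct it by order $\varepsilon\tau$, while the noise has order $\sqrt\tau$. So $W_T$ has exponential tails at scale $1/\varepsilon$. For (ii), the accepted set of a low-regret algorithm can be completed to a splitting better than $\alpha^*$. Appendix B gives the full proof.

### 5.2 Well-Connected Networks

On expanders, linear regret is not confined to one special instance.

**Theorem 3.** *Fix $(\mathbf r,\mathbf A,\boldsymbol\lambda)$, $\delta<1$, $\mu\ge0$ and capacities $\mathbf m=T\mathbf c$. Suppose $\mathrm{LP}(\mathbf c,\boldsymbol\lambda)$ has a unique optimal solution $\mathbf x^*$, and put $q_i=x_i^*/\lambda_i$. Let the networks be $\Delta$-regular graphs in which every adjacency eigenvalue but the top one has absolute value at most $\mu\Delta$. For any fixed*
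$$\alpha<\max_i\Big\{2q_i(1-q_i)-\frac{3\mu}{2\lambda_i}\Big\},$$
*every $(\alpha,\delta)$-fair algorithm has regret $\Omega(T)$.*

The proof is in Appendix B.

**Remark 1.** Suppose we accept type $i$ customers independently with probability $(1-T^{-1/3})q_i$. This is probabilistic assignment with a vanishing safety margin. By Hoeffding's inequality, capacity suffices with probability tending to one. The regret is thus $o(T)$, and by Markov's inequality the algorithm is $(\max_i2q_i(1-q_i)+o(1),\,o(1))$-fair. By Theorem 3, this fairness level is optimal among algorithms with sublinear regret, up to $O(\mu)$.

## 6. Individually Fair RM under Adversarial Arrivals

The *price of fairness* of a network is the loss needed to match an arbitrary online algorithm on every sequence:
$$\mathrm{Price}_n(d,\alpha)=\sup_{\text{instance},\,\mathcal A}\ \ \inf_{\mathcal A'\ \alpha\text{-fair}}\ \ \max_\theta\ \big[\mathrm{Rev}(\mathcal A,\theta)-\mathrm{Rev}(\mathcal A',\theta)\big].$$
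The supremum ranges over instances with $n$ types and over online algorithms $\mathcal A$. The fair online algorithm $\mathcal A'$ may know the whole network.

### 6.1 Enhancing an Arbitrary Algorithm

**Theorem 4.** *For every network and every $\varepsilon\in(0,1]$,*
$$\mathrm{Price}_n(d,\alpha)\le \frac{28n}{\varepsilon}\,\mathrm{Ex}\Big(\frac{1+\varepsilon}\alpha\Big).$$

*Proof.* Let $B=\mathrm{Ex}((1+\varepsilon)/\alpha)$. If $B=0$, distinct slots are more than $1/\alpha$ apart, and every algorithm is fair.

Otherwise, simulate $\mathcal A$ on the actual arrivals with its own virtual inventory, and condition on its coins. For each type, run Algorithm 1 on that type's customers, with the decisions of $\mathcal A$ as targets. Passing to a subsequence does not increase exposure, so Theorem 1 applies. Part (ii) gives fairness. By part (i), we never accept more customers of any type than $\mathcal A$ has accepted, so capacity is respected. Also by part (i), we lose at most $28B/\varepsilon$ customers of each type. $\blacksquare$

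**Remark 2.** The guarantee holds sequence by sequence. It therefore transfers any regret bound or competitive ratio, up to the stated additive loss. Theorem 1 also covers the rank distance $|u-v|$ within a type, a case of the JPZ model, where the loss is at most $56n/\alpha$. Under Definition 1, dynamic bid prices then keep their $O(\sqrt T)$ regret. The algorithm of Li, Wang and Zhang (2024) keeps its constant regret for unknown rates.

### 6.2 Exposure Cannot Be Avoided

A network $d'$ *contains $k$ seasons of $d$* if its horizon has $k$ disjoint windows of $T$ consecutive slots, on each of which it coincides with $d$. Distances between windows are arbitrary. If the windows fill the horizon and are infinitely far apart, then $d'$ and $d$ have the same exposure.

**Theorem 5.** *Let $d$ be any network on $[T]$, with exposure function $\mathrm{Ex}$, and let $\varepsilon\in(0,1)$.*

*(i) Already with one resource and one type,*
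$$\mathrm{Price}_1(d,\alpha)\ge\frac{\varepsilon^2}{16}\,\mathrm{Ex}\Big(\frac{1-\varepsilon}{2\alpha}\Big).$$

*(ii) If $d'$ contains $nT$ seasons of $d$, then*
$$\mathrm{Price}_n(d',\alpha)\ge\Big\lfloor \frac n2\Big\rfloor\frac\varepsilon6\Big(\mathrm{Ex}\Big(\frac{1-\varepsilon}\alpha\Big)-1\Big).$$

*Proof of (i).* Put $\beta=(1-\varepsilon)/2$ and $c=\varepsilon/4$, so that $1/2-\beta=2c$. Choose a time $t$ attaining $E=\mathrm{Ex}(\beta/\alpha)$. Assign each of the $E$ exposed slots $v>t$ to a slot $u\le t$ with $\alpha d(u,v)<\beta$. Call $u$ a *seed* and $v$ its *follower*.

Let seed $u$ have $w_u$ followers, and put $j_u=\lfloor cw_u\rfloor$. Use unit fares, unit demands and capacity $m=\sum_u(1+j_u)$. In the *small* sequence, each seed $u$ arrives, together with $j_u$ of its followers. In the *large* sequence, all seeds and all followers arrive. The two sequences agree up to time $t$. So a fair algorithm accepts seed $u$ with the same probability $p_u$ in both.

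Each arriving follower of $u$ is accepted with probability within $\beta$ of $p_u$. First-come-first-serve accepts everyone in the small sequence. The fair algorithm's loss $\Lambda$ on that sequence therefore satisfies
$$\Lambda\ge\sum_u\big[(1-p_u)+j_u(1-p_u-\beta)^+\big].$$
Feasibility on the large sequence gives
$$0\ge\sum_u\big[w_u(p_u-\beta)^+-(1-p_u)-j_u\big].$$
Adding $c$ times the second inequality to the first yields
$$\Lambda\ge\sum_u\Big[(1-c)(1-p_u)+j_u\big((1-p_u-\beta)^+-c\big)+cw_u(p_u-\beta)^+\Big].$$
If $p_u\ge1/2$, the summand is at least $-cj_u+2c^2w_u\ge c^2w_u$. If $p_u<1/2$, it is at least $(1-c)/2+cj_u\ge c(1+j_u)\ge c^2w_u$. Hence $\Lambda\ge c^2E$. $\blacksquare$

The factor of two in (i) arises because the seller can hedge by accepting seeds with probability $1/2$. Over many seasons, hedging becomes too expensive. This gives (ii), which we prove in Appendix C.

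**Remark 3.** Neither radius can be improved in general. Let $\alpha\le1/2$. Place slot $1$ at distance $\rho\ge1$ from all other slots, and place the other slots at mutual distance $2\rho$. The exposure jumps from $0$ to $T-1$ at radius $\rho$.

If $\rho<1/\alpha$, Theorem 5(ii) shows that repeating this network produces a price that is unbounded in $T$. So Theorem 4 fails at every radius below $1/\alpha$.

If $\rho=1/(2\alpha)$, a single season has $\mathrm{Price}_1\le2$. Provided that one customer fits, toss a fair coin for slot $1$, and copy $\mathcal A$ on the other slots except for its first acceptance among them. So Theorem 5(i) fails at every radius above $1/(2\alpha)$.

**Corollary 1.** *Let the network be a graph of maximum degree at most $\Delta$, where $\Delta\ge2$, and let $\alpha<1/4$. Let $F$ be the maximum over $t$ of the number of slots after $t$ with a neighbor in $[t]$. Then*
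$$F/64\le\mathrm{Price}_n(d,\alpha)\le28n\,\Delta^{2/\alpha}F.$$

*Proof.* Theorem 5(i) with $\varepsilon=1/2$ gives the lower bound, because $1/(4\alpha)>1$. For the upper bound, apply Theorem 4 with $\varepsilon=1$. A slot exposed at radius $R=2/\alpha$ is within distance $\lceil R\rceil-2$ of one of at most $F$ slots. A ball of that radius has at most $\Delta^R$ slots. $\blacksquare$

The minimum of $F$ over arrival orders is the vertex separation number of the graph, which equals its pathwidth (Kinnersley 1992).

## 7. Extension: Conditional Fairness

JPZ ask how likely a customer is to be rejected, given that a comparable customer is accepted. Changing the law of the radii gives a guarantee of this kind on every network, whichever of the two customers arrives first.

**Theorem 6.** *Let $p\in(0,1)$, $R=(2/\alpha)\ln(1+1/p)$ and $B=\max\{1,\mathrm{Ex}(R)\}$. Every online algorithm can be modified, at a loss of at most $28nB$ on every sequence, so that all customers $u,v$ of the same type satisfy*
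$$\mathbb P[X_u=1,\,X_v=0]\le\alpha\, d(u,v)\,\big(\mathbb P[X_u=1]+p\big).$$
*In particular, $\mathbb P[X_v=0\mid X_u=1]\le2\alpha\, d(u,v)$ whenever $\mathbb P[X_u=1]\ge p$.*

*Proof.* Proceed as in Theorem 4, with this $R$, with $\ell=9B$, and with rejection as the default. Draw the radii from the distribution function $\Phi(h)=p(e^{\alpha h}-1)$ on $[0,R/2)$. Part 1 of the proof of Theorem 1 holds for every default and all radii, so feasibility and the loss bound are unchanged.

The function $\Phi$ is convex with $\Phi'=\alpha(\Phi+p)$, and $I_j$ is independent of $\rho_j$. Hence
$$\mathbb P[X_u=1,X_v=0]\le\sum_j\mathbb E\big[(\Phi(h_{I_j}(u))-\Phi(h_{I_j}(v)))^+\big]\le\alpha\, d(u,v)\sum_j\mathbb E\big[\mathbf 1\{\pi_u\in I_j\}(\Phi(h_{I_j}(u))+p)\big].$$
The intervals are disjoint, and $\sum_j\mathbb E[\Phi(h_{I_j}(u))]=\mathbb P[X_u=1]$. The claim follows. $\blacksquare$

## 8. Discussion

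**Two Obstacles to Fairness.** The first obstacle is commitment. Serving a customer creates an implicit promise to her acquaintances, and a seller who cannot predict whether they will come must hold inventory for them. The second is connectivity: some networks cannot be divided without separating many friends. A demand forecast removes the first obstacle, as the couples in Table 1 show. It does not remove the second. The line has neither obstacle, which explains the low costs found by JPZ.

**Limits of the Results.** We treat two outcomes per customer and assume that the seller can observe distances. Algorithm 2 needs a good splitting distribution, and we do not claim that an optimal one can be computed efficiently. The threshold $\alpha^*$ is a worst case over instances, so a particular instance may tolerate a smaller $\alpha$. The dependence on $\varepsilon$ in Theorems 4 and 5 does not match. When the exposure is linear, we have not determined the best fraction of revenue that a fair algorithm can keep.

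## References

- Alon, N., F. R. K. Chung. 1988. Explicit construction of linear sized tolerant networks. *Discrete Mathematics* 72.
- Alon, N., Y. Mansour, M. Tennenholtz. 2013. Differential pricing with inequity aversion in social networks. *EC*.
- Amanatidis, G., E. Markakis, K. Sornat. 2016. Inequity aversion pricing over social networks: Approximation algorithms and hardness results. *MFCS*. arXiv:1606.06664.
- Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9.
- Arsenis, M., R. Kleinberg. 2022. Individual fairness in prophet inequalities. *EC*.
- Bartal, Y. 1996. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.
- Bredereck, R., A. Kaczmarczyk, R. Niedermeier. 2020. Envy-free allocations respecting social networks. arXiv:2011.11596.
- Brubach, B., D. Chakrabarti, J. Dickerson, S. Khuller, A. Srinivasan, L. Tsepenekas. 2020. A pairwise fair and community-preserving approach to k-center clustering. *ICML*.
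- Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66.
- Dwork, C., M. Hardt, T. Pitassi, O. Reingold, R. Zemel. 2012. Fairness through awareness. *ITCS*.
- En, C., Y. Faenza, A. Lodi, G. Muñoz. 2026. Fair online resource allocation. arXiv:2606.18679.
- Gupta, S., V. Kamble. 2021. Individual fairness in hindsight. *Journal of Machine Learning Research* 22.
- Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.
- Jaillet, P., C. Podimata, Z. Zhou. 2024. Grace period is all you need: Individual fairness without revenue loss in revenue management. arXiv:2402.08533.
- Kinnersley, N. G. 1992. The vertex separation number of a graph equals its path-width. *Information Processing Letters* 42.
- Klein, P., S. Plotkin, S. Rao. 1993. Excluded minors, network decomposition, and multicommodity flow. *STOC*.
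- Li, G., Z. Wang, J. Zhang. 2024. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.
- Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67.

## Appendix A. Other Related Work

**Individual Fairness in Online Allocation.** The closest work is JPZ. We take from it the customer's view of fairness and the idea of randomizing the boundary between accepted and rejected customers. Dwork et al. (2012) require similar individuals to face similar lotteries. Online variants of individual fairness include Gupta and Kamble (2021), Arsenis and Kleinberg (2022), and En et al. (2026), who constrain expected outcomes within a batch. Equal lotteries do not imply Definition 1, which constrains the joint law of two decisions.

**Comparisons in Social Networks.** Alon et al. (2013) and Amanatidis et al. (2016) study offline pricing with unlimited supply, where neighbors must see similar prices. Bredereck et al. (2020) study offline envy-freeness along the edges of a graph. Brubach et al. (2020) use distance-dependent separation probabilities as a fairness criterion in clustering. We are not aware of an earlier characterization of the cost of such constraints for online sales from limited inventory.

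**Techniques.** Cutting a distance function at a random radius is standard in metric decomposition (Klein et al. 1993, Bartal 1996). Grace sets apply this idea to the distance from the past, and Algorithm 1 adds control of the count at all times. Bounded regret without fairness is due to Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021). The steering rule in Algorithm 2 adapts the one-half threshold of Arlotto–Gurvich and Vera–Banerjee to the flexible slots.

## Appendix B. Supplementary Material for Section 5

### B.1 Proof of Proposition 1

(i) Arrange the slots on a cycle so that each part is contiguous. Let $S$ consist of $k$ consecutive positions with a uniformly random start. Two slots of one part are separated only if an end of $S$ falls between them, which has probability at most $2s/T$. Since $d(u,v)\ge1$, the claim follows.

For Table 1, use the couples themselves as parts, and use randomly shifted squares of side $\lceil T^{1/3}\rceil$ for the grid. On the line, the random arc in arrival order separates $u$ and $v$ with probability at most $2|u-v|/T$.

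(ii) Apply the Rayleigh bound to the centered indicator of a $k$-element set. It shows that at least $(1-\mu)\Delta k(T-k)/T$ of the $\Delta T/2$ edges leave the set. Take $k=\lfloor T/2\rfloor$ and average over the edges. $\blacksquare$

### B.2 Proof of Theorem 2

We use the theorem of Hoffman (1952) in the following form. For a fixed matrix $\mathbf M$, any two nonempty polyhedra $\{\mathbf x:\mathbf M\mathbf x\le \mathbf c\}$ and $\{\mathbf x:\mathbf M\mathbf x\le \mathbf c'\}$ have Hausdorff distance at most a constant times $\|\mathbf c-\mathbf c'\|_\infty$.

It follows that $\mathrm{LP}(\mathbf b,\mathbf w)$ is Lipschitz on nonnegative inputs. Add the constraint that the objective equals this value, and maximize $x_1$. By the same theorem, this maximum is Lipschitz too. Continuing through the coordinates gives a constant $\kappa=\kappa(\mathbf r,\mathbf A)$ such that
$$\|\mathbf x(\mathbf b,\mathbf w)-\mathbf x(\mathbf b',\mathbf w')\|_\infty\le\kappa\,\|(\mathbf b,\mathbf w)-(\mathbf b',\mathbf w')\|_\infty.\tag{3}$$
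Set
$$\sigma=\kappa+1+\frac{(\kappa+2)^2}{\varepsilon\min_i\lambda_i}\,\ln\frac{4n(n+2)}{\varepsilon\delta}.$$

*Step 1: the final shortfall.* Fix a type $i$ that is not always rejected, and condition on its set $S$. Let $f_v$ indicate that slot $v$ is flexible and has type $i$. Let $g_v$ indicate that it is inflexible, belongs to $S$ and has type $i$. Consider the $n+2$ sequences $(f_v)$, $(g_v)$ and $(\mathbf 1\{\theta_v=i'\})$ for $i'\in[n]$. Each consists of independent indicators.

Let $M_s$ be the largest absolute value of their centered sums over $(s,T]$, and define
$$\Xi=\max_{0\le s\le T}\big[(\kappa+2)M_s-\lambda_i\gamma(T-s)/2\big]\ge0.$$
By (3), $|z_T-z_s|\le\kappa M_s$ and $|W_t-W_{t-1}|\le\kappa+1$. By the choice of $k$, we have $W_0\le1$ unless $k=T$, and $W_0\ge-1$ unless $k=0$. We claim that
$$|W_T|=|z_T-P_T|\le\kappa+1+\Xi.\tag{4}$$

Suppose first that $W_T\ge0$. Let $s$ be the least index with $W_s,\dots,W_T\ge0$. Then $P_v-P_{v-1}=f_v+g_v$ for all $v>s$, so
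$$W_T-W_s=z_T-z_s-\sum_{v>s}(f_v-\mathbb Ef_v)-\sum_{v>s}(g_v-\mathbb Eg_v)-\frac{\lambda_i\gamma(T-s)}2\le\Xi.$$
We have $W_s\le\kappa+1$ unless $s=0$ and $k=T$. In that remaining case, every type $i$ customer is proposed for acceptance, so $W_T=z_T-N_i(T)\le0$. Either way, (4) holds.

Now suppose that $W_T<0$. Let $s$ be the least index with $W_s,\dots,W_T<0$. Then $P_v-P_{v-1}=g_v$ for all $v>s$, so
$$W_T-W_s=z_T-z_s-\sum_{v>s}(g_v-\mathbb Eg_v)+\frac{\lambda_i\gamma(T-s)}2\ge-\Xi.$$
We have $W_s\ge-\kappa-1$ unless $s=0$ and $k=0$. That case is impossible, since it gives $P_T=0$ and $W_T=z_T\ge0$. This proves (4).

*Step 2: tails.* Let $\Sigma_\tau$ be the partial sums of independent centered indicators, and let $c>0$. By Hoeffding's lemma, $\exp(8c(\pm\Sigma_\tau-c\tau))$ is a supermartingale for either sign. The maximal inequality gives
$$\mathbb P\big[\exists\tau:\ |\Sigma_\tau|\ge y+c\tau\big]\le2e^{-8cy}.$$
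Apply this to the $n+2$ sequences read backward from $T$, with $c=\lambda_i\gamma/(2(\kappa+2))$. Since $\gamma=\varepsilon/4$, we obtain
$$\mathbb P[\Xi\ge y]\le2(n+2)\exp\big(-\lambda_i\varepsilon y/(\kappa+2)^2\big).$$

Let $V$ be the largest absolute difference, over all types $i$, between the number of proposals and $x_i(\mathbf b,\mathbf N(T))$. For a type that is always rejected, both numbers are zero. By (4) and a union bound,
$$\mathbb P[V>\sigma]\le\varepsilon\delta/2\qquad\text{and}\qquad \mathbb E[V]=O(1/\varepsilon).$$

*Step 3: fairness.* If $V\le\sigma$, then all proposals fit. Indeed, a resource with $m_j<n\bar a\sigma$ is never used, and the proposals use at most $b_j+n\bar a\sigma=m_j$ of any other resource. By Markov's inequality, $\mathbb P[V>\sigma\mid\theta]\le\varepsilon/2$ outside a set of sequences of probability at most $\delta$.

Fix a sequence outside that set, and two customers $u\ne v$ of one type. Their decisions differ only if $S$ separates them, one of their slots is flexible, or $V>\sigma$. The set $S$ and the flexible marks are independent of $\theta$. Hence
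$$\mathbb P[X_u\ne X_v\mid\theta]\le\alpha^*d(u,v)+2\gamma+\varepsilon/2\le(\alpha^*+\varepsilon)\,d(u,v).$$

*Step 4: regret.* By (3), replacing $\mathbf m$ with $\mathbf b$ lowers the hindsight optimum by at most $n^2\kappa\bar a\sigma$. The proposals are worth at least $\mathrm{LP}(\mathbf b,\mathbf N(T))-nV$.

In total, the proposals request at most $m_j+n\bar aV$ of resource $j$. At the first refusal caused by $j$, the cumulative request already exceeds $m_j$. So resource $j$ causes at most $1+n\bar aV/\underline a$ refusals. The regret is therefore at most
$$n^2\kappa\bar a\sigma+n\,\mathbb E[V]+L\big(1+n\bar a\,\mathbb E[V]/\underline a\big),$$
which proves (i).

*Step 5: the lower bound.* Choose $k$ with $\alpha_k=\alpha^*>0$, so that $k<T$, and let the capacity be $k$. There is only one arrival sequence, so the algorithm is $\alpha$-fair on it. Let $S_0$ be its accepted set. Its regret is $\Lambda=\mathbb E[k-|S_0|]$.

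Complete $S_0$ to a $k$-element set with slots drawn uniformly from its complement. Each slot is added with probability at most $\Lambda/(T-k)$. Therefore $\alpha^*\le\alpha+2\Lambda/(T-k)$. A uniformly random $k$-element set shows that $\alpha^*\le2(T-k)/T$. Combining the two inequalities gives $\Lambda\ge(\alpha^*-\alpha)\alpha^*T/4$. $\blacksquare$

### B.3 Proof of Theorem 3

Suppose the regret is $o(T)$ along a sequence of horizons. Let $\hat{\mathbf x}$ be the vector of acceptance counts divided by $T$. It is feasible for $\mathrm{LP}(\mathbf c,\mathbf N(T)/T)$, and its optimality gap tends to zero in probability. Also, $\mathbf N(T)/T\to\boldsymbol\lambda$ in probability. Continuity of the LP value, compactness and uniqueness of $\mathbf x^*$ give $\hat{\mathbf x}\to\mathbf x^*$ in probability. Both limits also hold in mean, because the vectors are bounded.

The sequences on which the algorithm is fair have probability at least $1-\delta$. We can therefore choose one for each horizon so that both limits hold in conditional mean. Fix a type $i$. Let $J$ be its set of slots, and let $J_1$ and $J_0$ be the accepted and rejected ones.

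The expander mixing lemma (Alon and Chung 1988) concerns any two vertex sets $S,S'$. It states that the number of ordered adjacent pairs in $S\times S'$ differs from $\Delta|S||S'|/T$ by at most $\mu\Delta\sqrt{|S||S'|}$. So $J$ spans at most $(\Delta|J|^2/T+\mu\Delta|J|)/2$ edges. At least $\Delta|J_1||J_0|/T-\mu\Delta|J|/2$ of them join $J_1$ to $J_0$.

By fairness, each edge within $J$ joins $J_1$ to $J_0$ with probability at most $\alpha$. Taking expectations, dividing by $\Delta\lambda_iT/2$ and passing to the limit gives
$$2\lambda_iq_i(1-q_i)-\mu\le\alpha(\lambda_i+\mu).$$
The hypothesis implies $\alpha<1/2$. Hence $\alpha\ge2q_i(1-q_i)-3\mu/(2\lambda_i)$ for every $i$, a contradiction. $\blacksquare$

## Appendix C. Supplementary Material for Section 6

*Proof of Theorem 5(ii).* Let $E=\mathrm{Ex}((1-\varepsilon)/\alpha)\le T$, attained at time $t$. We may assume $E\ge2$. In every season, define seeds and followers as in part (i), now with $\alpha d(u,v)<1-\varepsilon$.

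We first use $2T$ seasons, one resource of capacity $m=T^2$, and two unit-demand types with fares $1/2$ (low) and $1$ (high). The algorithm $\mathcal A$ accepts customers while capacity lasts, except that it rejects low fares once a high fare has appeared. Fix a fair algorithm, and let $\Lambda$ be its largest loss relative to $\mathcal A$ over all sequences.

In the sequence $\theta^0$, low-fare customers occupy the seeds of the first $T$ seasons, and all other slots are empty. Algorithm $\mathcal A$ accepts all of them. If the fair algorithm accepts seed $u$ with probability $p_u$, then $\sum_u(1-p_u)\le2\Lambda$. So there is a season in which every seed has $p_u\ge1-2\Lambda/T$.

Let $\theta^1$ agree with $\theta^0$ through slot $t$ of that season. Give the earliest follower in that season the high fare, and give the other $E-1$ followers the low fare. Fill the last $T$ seasons with $m$ high-fare customers, and leave all remaining slots empty.

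Let $s$ be the number of seeds that arrive in $\theta^1$. Then $\mathcal A$ earns $m-s/2$. In expectation, the fair algorithm accepts at least $s-2\Lambda$ seeds. By fairness, it accepts each low-fare follower with probability at least $\varepsilon-2\Lambda/T$. Its revenue is at most $m$ minus half the number of low fares it accepts. Therefore
$$\Lambda\ge\tfrac12\big[-2\Lambda+(E-1)(\varepsilon-2\Lambda/T)\big]\ge\tfrac12\varepsilon(E-1)-2\Lambda,$$
which gives $\Lambda\ge\varepsilon(E-1)/6$.

For general $n$, use $\lfloor n/2\rfloor$ such pairs of types. Give each pair its own resource and its own group of $2T$ successive seasons. Choose the arrivals one group at a time. Once the earlier groups are fixed, the fair algorithm acts on the next group as a feasible fair algorithm for that pair. The argument above then supplies arrivals on which it loses at least $\varepsilon(E-1)/6$ within that group. Later arrivals do not change this loss, so the losses add. $\blacksquare$
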